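# An Elementary Proof of the Rate-Loss Bound for Linear Regression with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wei, Dupraz and Mary showed that a decoder with side information can learn an unknown Gaussian linear model, with vanishing excess loss, from a description of the source at any positive rate. Their proof rests on a universal Wyner-Ziv code. This note gives a short proof that needs no coding theorem. The encoder rounds about $\sqrt n$ samples, the learner computes two averages, and dominated convergence finishes the argument. The scheme is explicit, deterministic and independent of the source parameters, and its rate is zero. A variant has excess loss $O(1/n)$ at every positive rate.**

***Index Terms*—Source coding, side information, linear regression, generalization error, scalar quantization.**

## I. Introduction

A learner wants to predict $X$ from $Y$. It holds the training values of $Y$, but the matching values of $X$ reach it over a link of limited rate. Raginsky [2] bounded the resulting excess loss by means of a distortion-rate function. For Gaussian linear regression with unknown parameters, the main theorem of Wei, Dupraz and Mary [1, Theorem 1] says that the excess loss can be driven to zero at any positive rate.

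The proof in [1] realizes a Gaussian test channel with Draper's universal scheme [3]. This takes a prefix describing the source variance, a random codebook, random binning, and a decoder based on empirical mutual information. Least squares is then analyzed through moments of the chi-squared and Fisher-Snedecor laws. The later extensions [4], [5] also rely on Wyner-Ziv coding.

Explicit schemes are known for neighboring problems. Hadar and Shayevitz [6] estimate a Gaussian correlation from the index of the largest sample, after reducing to standardized marginals. Sending only a few samples is a standard baseline for that problem [7]. Hill and Slawski [8] perform regression with moments of randomly dithered one-bit data, using quantizer ranges that depend on the model parameters.

We use the baseline idea of sending a few samples. The remaining difficulty is to control the *expected* loss with no prior bound on any parameter, since the usual slope estimate has a random denominator that is not independent of the quantization errors. We avoid this by writing the slope as a single expectation $\mathbb E[XW]$, where the weight $W$ is computed from three samples of side information. Up to a factor of 3, $W$ is a least squares weight for a three-point fit through the origin. Averaging small unbiased least squares fits is a known device [9], and the integrability fact we need is the one familiar from the James-Stein estimator [10].

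Section II recalls the setting. Section III contains the whole proof. Section IV, on which the proof does not depend, gives a finite-blocklength bound.

## II. Problem statement

The setting is that of [1]. We write $\mathbb E$ and $\mathbb V$ for mean and variance, and $\log$ for the binary logarithm.

### A. Source definitions

The training pairs $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$, where

$$X=\beta_0+\beta_1Y+N, \tag{1}$$

and $Y\sim\mathcal N(0,\sigma_Y^2)$ and $N\sim\mathcal N(0,\sigma^2)$ are independent. Neither terminal knows the parameters $\mathcal S=(\beta_0,\beta_1,\sigma_Y^2,\sigma^2)$ or any bound on them.

### B. Linear regression

Let $\mathcal F$ be the class of affine functions on $\mathbb R$. The generalization error of $\hat f(y)=\hat\beta_0+\hat\beta_1y$ is its mean squared error on a fresh copy of $(X,Y)$. Since $1$, $Y$ and $N$ are orthogonal, it equals

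$$L(\hat f,\mathcal S)=\sigma^2+(\hat\beta_0-\beta_0)^2+\sigma_Y^2(\hat\beta_1-\beta_1)^2. \tag{2}$$

Its minimum over $\mathcal F$ is $L^\star(\mathcal F,\mathcal S)=\sigma^2$.

We take $\sigma_Y>0$ below. If $\sigma_Y=0$, the slope drops out of (2), and the same schemes work with the convention $0/0=0$.

### C. Coding scheme for linear regression

**Definition 1.** *A scheme at rate $R$ consists, for each $n$, of three maps:*

- *an encoder, taking $\boldsymbol X=(X_1,\dots,X_n)$ to one of $M_n$ messages, where $\limsup_n \frac1n\log M_n\le R$;*
- *a decoder, taking the message and $\boldsymbol Y=(Y_1,\dots,Y_n)$ to a sequence $\boldsymbol U\in\mathbb R^n$;*
- *a learner, taking $(\boldsymbol U,\boldsymbol Y)$ to a predictor $\hat f^{(n)}\in\mathcal F$.*

*None of these maps may depend on $\mathcal S$.*

**Definition 2.** *The pair $(R,\delta)$ is achievable if some scheme at rate $R$ satisfies, for every $\mathcal S$,*

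$$\limsup_{n\to\infty}\mathbb E\big[L(\hat f^{(n)},\mathcal S)\big]\le L^\star(\mathcal F,\mathcal S)+\delta .$$

## III. Asymptotic bound on the rate-loss function

### A. Main result

**Theorem 1.** *The pair $(R,0)$ is achievable for every $R\ge0$.*

The case $R>0$ is [1, Theorem 1].

### B. Proof of Theorem 1: Achievability scheme

*1) The slope is an expectation.* Let $Y',Y''$ be copies of $Y$ such that $Y,Y',Y'',N$ are independent, and put

$$T=Y^2+Y'^2+Y''^2,\qquad W=3Y/T .$$

The density of $(Y,Y',Y'')$ is bounded by some $p<\infty$. Splitting at $T=1$ and using spherical coordinates gives

$$\mathbb E[1/T]\le 1+p\int_0^1 r^{-2}\,4\pi r^2\,dr<\infty .$$

Hence $\mathbb E[W^2]\le 9\,\mathbb E[1/T]<\infty$. Sign symmetry gives $\mathbb E[W]=0$. The ratios $Y^2/T$, $Y'^2/T$, $Y''^2/T$ have the same law and sum to 1, so $\mathbb E[YW]=1$. Now

$$XW=\beta_1\,YW+(\beta_0+N)\,W,$$

where $0\le YW\le3$ and $N$ is independent of $W$. Therefore

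$$\mathbb E[XW]=\beta_1,\qquad \mathbb E[X^2W^2]<\infty. \tag{3}$$

*2) The scheme.* Let $n\ge9$ and $k=\lfloor\sqrt n\rfloor$, so that $3k\le n$. Round toward zero with the quantizer

$$Q_k(x)=\operatorname{sgn}(x)\min\big\{\lfloor k|x|\rfloor/k,\ k\big\}.$$

It takes $2k^2+1$ values. For every $x$, we have $|Q_k(x)|\le|x|$, and $Q_k(x)\to x$ as $k\to\infty$.

The encoder sends $U_i=Q_k(X_i)$ for $i\le k$, and the decoder sets the other $U_i$ to 0. Thus $\log M_n=k\log(2k^2+1)=o(n)$, which meets every rate constraint $R\ge0$. The learner outputs

$$\hat\beta_0=\frac1k\sum_{i=1}^kU_i,\qquad \hat\beta_1=\frac1k\sum_{i=1}^kU_iW_i,\qquad\text{where } W_i=\frac{3Y_i}{Y_i^2+Y_{k+i}^2+Y_{2k+i}^2}. \tag{4}$$

*3) The error.* The pairs $(X_i,W_i)$, $i\le k$, use disjoint samples, so they are independent copies of $(X,W)$. Hence

$$\mathbb E\big[(\hat\beta_1-\beta_1)^2\big]=\frac1k\,\mathbb V\big[Q_k(X)W\big]+\big(\mathbb E[Q_k(X)W]-\beta_1\big)^2 .$$

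The first term is at most $\mathbb E[X^2W^2]/k$, which tends to 0. The second tends to 0 by (3) and dominated convergence, with dominating variable $|XW|$. Since $\mathbb E[X]=\beta_0$, the same argument with 1 in place of $W$ gives $\mathbb E[(\hat\beta_0-\beta_0)^2]\to0$. By (2), $\mathbb E[L(\hat f^{(n)},\mathcal S)]\to\sigma^2$. ∎

The proof applies unchanged whenever $Y$ has a bounded symmetric density and finite variance, and $N$ is independent of $Y$ with zero mean and finite variance.

### C. On the trade-off between loss and distortion

The absence of a trade-off with reconstruction [1, Corollary 1] follows at once, and for any reconstruction code.

**Corollary 1.** *If a sequence of codes at rate $R$ reconstructs $\boldsymbol X$ with asymptotic distortion $D$, then distortion $D$ and generalization error $\sigma^2$ are asymptotically attainable together at rate $R$.*

*Proof:* Append the $o(n)$ bits of Section III-B to the message. ∎

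## IV. Non-asymptotic bound on the rate-loss function

Theorem 1 asserts no speed of convergence, but the test-channel computation in [1, Eq. (20)] gives an excess loss of order $1/n$. The averages (4) reach this order too, with a larger constant, if the encoder spends a bounded number of bits per sample on a linear number of samples. We use deterministic dither, a known way to gain resolution by averaging (see, e.g., [11]), through Hermite's identity [12, Ch. 3]:

$$\sum_{i=1}^{k}\Big\lfloor t+\frac{i-1}k\Big\rfloor=\lfloor kt\rfloor\qquad\text{for all real } t \text{ and integers } k\ge1. \tag{5}$$

### A. Definitions

Fix $R>0$ and now let $k=\lfloor n\min\{R,1\}/5\rfloor$. The analysis uses two constants that depend only on $\mathcal S$:

$$m=\big\lceil1+\ln\mathbb E[e^{|X|}]\big\rceil,\qquad C=2m\,\mathbb E\big[(|X|+m)^2(1+\sigma_Y^2W^2)\big].$$

They are finite because $X$ is Gaussian and both $W$ and $XW$ are square integrable.

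### B. Main result

**Theorem 2.** *There is a scheme with $\log M_n\le nR$ such that, for every $\mathcal S$ and whenever $k\ge\max\{m,|\beta_0|,|\beta_1|\}$,*

$$\mathbb E\big[L(\hat f^{(n)},\mathcal S)\big]\le\sigma^2+\frac Ck+4(1+\sigma_Y^2)k^2e^{-k}.$$

*Proof:* The encoder finds the least $S\in\{1,\dots,k\}$ with $\sum_{i\le k}|X_i|\le Sk$ and computes $J_i=\lfloor X_i/S+(i-1)/k\rfloor$ for $i\le k$. If there is no such $S$, it takes $S=1$ and all $J_i=0$. In both cases $\sum_i|J_i|\le2k$.

It writes $S$ in $k$ bits, and each $J_i$ as a sign bit, $|J_i|$ ones and a closing zero. After padding, the message has $5k\le nR$ bits. The decoder sets $U_i=SJ_i$ for $i\le k$. The learner computes (4) and clips both estimates to $[-k,k]$.

For the intercept, let $V=V_i=1$. For the slope, let $V=W$ and $V_i=W_i$. In either case the target coefficient is $\beta=\mathbb E[XV]$. Put $c=\mathbb E[(|X|+m)^2V^2]$, and for each fixed $s\in\{1,\dots,m\}$ let

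$$B_s=\frac1k\sum_{i=1}^k s\Big\lfloor\frac{X_i}s+\frac{i-1}k\Big\rfloor V_i .$$

The summands are independent and at most $(|X_i|+m)|V_i|$ in absolute value, so $\mathbb V[B_s]\le c/k$. By (5), $\mathbb E[B_s]=\mathbb E\big[\frac sk\lfloor kX/s\rfloor V\big]$, which is within $\frac sk\mathbb E|V|\le\sqrt c/k$ of $\beta$. Thus $\mathbb E[(B_s-\beta)^2]\le2c/k$.

By Markov's inequality, the event $\sum_{i\le k}|X_i|>mk$ has probability at most $(e^{-m}\mathbb E[e^{|X|}])^k\le e^{-k}$. On this event the squared error is at most $4k^2$. Off it, $S\le m$ and the estimate is the clipped value of $B_S$. Clipping cannot increase the error, as $|\beta|\le k$, so the squared error is then at most $\sum_{s=1}^m(B_s-\beta)^2$.

The mean squared error of each coefficient is therefore at most $2mc/k+4k^2e^{-k}$, with the corresponding $c$. Substituting in (2) gives the claim. ∎

## V. Conclusion

Once both regression coefficients are written as expectations that are linear in $X$, the main theorem of [1] reduces to rounding and averaging. A message of $O(\sqrt n\log n)$ bits suffices, which also explains why regression adds nothing to the rate needed for reconstruction. The dispersion bounds of [1, Section IV] are separate results and are not treated here.
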